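# How simple must expectations be? Classifying public observation logic over regular classes of finite expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In public observation logic (POL), each state carries a set of expected observations, and agents discard the states whose expectations fail. Earlier complexity studies vary the formulas allowed. We vary the expectations. For every fixed nonempty class of finite expectations recognised by a tree automaton, satisfiability of star-free POL is NP-, PSPACE- or NEXPTIME-complete with one agent, and PSPACE- or NEXPTIME-complete with several. A polynomial-time test on the automaton tells which case holds. For instance, given at least two actions, one expected sequence per state yields PSPACE for any number of agents, while two yield NEXPTIME already for one agent. We also classify star-free POL with common knowledge, and one-agent POL with the Kleene star. Five kinds of classes account for all these problems.

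## 1 Introduction

An agent who watches a system learns by comparing what happens with what could have happened. Public observation logic [6] models this by attaching expected observations to the states of an epistemic model. Chakraborty, Ghosh, Ghosh and Schwarzentruber [3] studied its star-free fragment POL⁻, whose expectations are finite languages. They showed that satisfiability is NEXPTIME-complete with several agents and PSPACE-hard with one, and that it becomes easier when the modalities contain only words.

In their problem a state may expect any finite language. A modeller usually knows more than that.

**Example 1.** As in [3], two children watch a cleaning robot that moves in the directions ▶, ◀, ▲, ▼. They do not know where it is going, but its design is public. One design makes at most one turn per trip. A second stores one arbitrary route. A third stores two routes and may follow either. Each design allows infinitely many expectations, all of a particular shape.

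How does the cost of reasoning depend on this shape? We answer the question for all *regular* classes of finite expectations. They fall into five kinds, defined in Section 2, and Table 1 gives the results.

| Kind of class | POL⁻, one agent | POL⁻, ≥ 2 agents | POL⁻ with common knowledge, ≥ 2 agents | POL with star, one agent |
|---|---|---|---|---|
| finite | NP | PSPACE | EXPTIME | NP |
| sparse | NP | PSPACE | EXPTIME | EXPSPACE |
| linear | PSPACE | PSPACE | EXPTIME | 2EXPTIME |
| forking | NEXPTIME | NEXPTIME | NEXPTIME | 2EXPTIME |
| bushy | NEXPTIME | NEXPTIME | 2EXPTIME | 2EXPTIME |

*Table 1. Satisfiability over a fixed nonempty regular class of finite expectations. Every entry is a completeness result. Models may have infinitely many states.*

The three designs of Example 1 are sparse, linear and forking, respectively. The linear row is the least expected. There, formulas can force exponentially many states and observations, yet polynomial space suffices for POL⁻. NEXPTIME-hardness begins when a single state can connect two observations that are chosen independently from exponentially many.

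*Outline.* Section 2 introduces the five kinds and states the main theorem, and Section 3 applies it to the robot. Sections 4 and 5 prove the upper and lower bounds for POL⁻. Section 6 treats common knowledge and the star. Sections 7 and 8 cover related work and open questions.

## 2 Background

### 2.1 The logic

Fix a finite alphabet Σ of actions and a finite set Agt of agents. The formulas of POL are

φ ::= ⊤ | p | ¬φ | φ ∧ φ | K̂ᵢφ | ⟨π⟩φ,

where p is an atom, i ∈ Agt, and π is a regular expression over Σ. The duals are Kᵢ and [π]. POL⁻ forbids the star. Common knowledge adds an operator Ĉ with dual C. Powers πᵐ are always written out in full.

A *model* M = (S, ∼, V, Exp) has a nonempty set S of states, an equivalence relation ∼ᵢ for each agent, a valuation V, and a nonempty finite language Exp(s) for each state. Observing a word w deletes the states where w is not a prefix of an expected word. So only the set Tₛ = Pre(Exp(s)) of prefixes matters. We call a nonempty finite prefix-closed language a *tree*.

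For w ∈ Tₛ, write s,w ⊨ φ if φ holds at s after w has been observed. Atoms are evaluated by V(s), the connectives are classical, and:

- s,w ⊨ ⟨π⟩φ iff some v ∈ L(π) has wv ∈ Tₛ and s,wv ⊨ φ.
- s,w ⊨ K̂ᵢφ iff some t ∼ᵢ s has w ∈ Tₜ and t,w ⊨ φ.
- s,w ⊨ Ĉφ iff t,w ⊨ φ for some t reachable from s along the relations ∼ᵢ, through states whose trees all contain w.

Let 𝓔 be a class of trees. A formula φ is *satisfiable over 𝓔* if s,ε ⊨ φ in some model whose trees all belong to 𝓔. Only the initial model is restricted.

### 2.2 Regular classes of expectations

A *tree automaton* has a finite set Q, an initial state q₀, and transitions (q,f), where f is a partial map from Σ to Q. A *run* on T is a map ρ: T → Q such that, for each w ∈ T, the state ρ(w) and the partial map a ↦ ρ(wa) form a transition. Let 𝓔(q) consist of the trees having a run with ρ(ε) = q. Classes of the form 𝓔 = 𝓔(q₀) are *regular*.

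The *graph* of the automaton has an a-edge from q to f(a) for each transition (q,f). We assume 𝓔 ≠ ∅. After trimming in polynomial time, every 𝓔(q) is nonempty and every state is reachable from q₀. The language W(q) = ⋃𝓔(q) is then the set of labels of paths from q. Put W = W(q₀) and h = |Q|.

Call q *rich* if the number of words of length at most n in W(q) is not polynomially bounded. By [9], q is rich iff it reaches a state with two cycles whose labels do not commute, and this can be tested in polynomial time.

**Definition 2.** A transition (q,f) is a *fork* if f(a) is rich for two different letters a. It is *recurrent* if f(a) lies in the strongly connected component of q for two different letters a. Besides the *finite* classes, we distinguish:

- *sparse* classes: 𝓔 is infinite and q₀ is not rich;
- *linear* classes: q₀ is rich and there is no fork;
- *forking* classes: there is a fork but no recurrent transition;
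- *bushy* classes: there is a recurrent transition.

A recurrent transition yields two cycles with different first letters, so it is a fork. A fork makes q₀ rich. Hence exactly one of the five cases applies.

**Theorem 3.** *For each nonempty regular class 𝓔 of finite trees, the four satisfiability problems over 𝓔 have the complexities in Table 1, under polynomial-time reductions. The kind of 𝓔 is independent of the automaton and is computable from it in polynomial time.*

## 3 An application

Here are five classes for the robot of Example 1.

1. A fixed list of finite expectations is a finite class.
2. The trees all of whose words have at most one turn form a sparse class, since there are O(n²) such words of length at most n.
3. Consider trees with at most k maximal words. An automaton with states 1,…,k shares this budget among the children of each node. All its states are rich, and branching lowers the budget. The class is therefore linear for k = 1 and forking for k ≥ 2. This holds over any alphabet with at least two letters.
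4. Suppose the robot stores one route, but may make a wrong move and then stop. Its trees satisfy Pre(w) ⊆ T ⊆ Pre(w)(Σ+ε) for some w. The extra automaton state "stopped" is not rich, so this class is still linear.
5. The class of all trees, used in [3], is bushy.

The class affects what follows from what. Suppose agent i knows that a robot heading for the debris area may start with ▶. After seeing ◀, does she know that it is heading elsewhere? The inference is valid iff

Kᵢ(debris → ⟨▶⟩⊤) ∧ ¬[◀]Kᵢ¬debris

is unsatisfiable. It is valid for a robot with one route, and invalid once a wrong move or a second route is allowed. By Theorem 3, allowing the wrong move keeps POL⁻ entailment in PSPACE, while allowing the second route makes it coNEXPTIME-complete.

## 4 Algorithms for satisfiability in POL⁻

Fix a POL⁻ formula φ of length n. Its truth at ε depends only on words of length at most n. We may therefore replace 𝓔 by

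𝓔ₙ = {T ∩ Σ^{≤n} : T ∈ 𝓔}.

A tree within Σ^{≤n} belongs to 𝓔ₙ iff it has a labelling that starts with q₀ and meets the run condition at all words shorter than n. This can be checked bottom-up in polynomial time.

### 4.1 The shape of expectations

**Lemma 4.**

*(a) Without a recurrent transition, the members of 𝓔ₙ have size polynomial in n.*

*(b) Without a fork, one can compute in time polynomial in n a set Z ⊆ Σ^{≤n}, containing ε, such that each member of 𝓔ₙ is contained in*

Bag(u) = Pre(u)Z ∩ Σ^{≤n}

*for some u ∈ Σ^{≤n}.*

*Proof.* (a) Fix a run. Each node has at most one child labelled in its own strongly connected component. A node is thus determined by its length, together with the positions and letters of the fewer than h steps that change component. This gives at most (n+1)(n|Σ|+1)ʰ nodes.

(b) Let Z contain ε and all words of length at most n in ΣW(q), for q not rich. This set is prefix-closed and has polynomial size, so it can be enumerated level by level.

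In a run, the parent of a node with a rich label also has a rich label. As there is no fork, these nodes form a single path from the root. Let u be its last node of length at most n, or ε if the path is empty. Every word of the truncated tree either is a prefix of u, or leaves Pre(u) through a node whose label is not rich. In both cases it lies in Bag(u). ∎

In case (b), the *anchor* of w ∈ Σ^{≤n} is the shortest prefix v of w such that w ∈ vZ. Then

**(A)** w ∈ Bag(u) iff the anchor of w is a prefix of u.

### 4.2 Types and charts

For each subformula ⟨π⟩ψ, fix an automaton for π without ε-transitions. For each of its states r, introduce a formula ⟨r⟩ψ, the diamond over the language accepted from r. Identify ⟨π⟩ψ with the formula for the initial state. Let Φ consist of these formulas and the subformulas of φ. It has polynomial size.

A *type* is a pair (T,λ), with T ∈ 𝓔ₙ and λ: T → 2^Φ, satisfying the following for all w ∈ T.

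- **(T1)** λ(w) respects ⊤, ¬ and ∧. If ψ ∈ λ(w) and K̂ᵢψ ∈ Φ, then K̂ᵢψ ∈ λ(w).
- **(T2)** If wa ∈ T, then λ(w) and λ(wa) contain the same atoms.
- **(T3)** ⟨r⟩ψ ∈ λ(w) iff either r is final and ψ ∈ λ(w), or some a-transition from r to r′ has wa ∈ T and ⟨r′⟩ψ ∈ λ(wa).

Every state of a model has a type, which records the true formulas. Conversely, a type supplies a tree and a valuation for a state. When proving by induction that labels agree with truth, we need only check the epistemic operators. Indeed, T is finite, so (T3) determines the diamonds correctly from the leaves upwards.

An *i-chart* κ assigns to each w ∈ Σ^{≤n} a set of formulas K̂ᵢψ ∈ Φ. It describes one ∼ᵢ-class.

- A type (T,λ) *fits* κ if, at every w ∈ T, its K̂ᵢ-formulas are exactly κ(w).
- A *demand* of κ is a pair (w,ψ) with K̂ᵢψ ∈ κ(w).
- A *witness* for this demand is a type that fits κ and has w ∈ T and ψ ∈ λ(w).
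- A set X of types *supports* κ if it contains a witness for every demand.

Each ∼ᵢ-class of a model has a chart that its types fit and support: put K̂ᵢψ in κ(w) when ψ holds after w at some member of the class. In the other direction, (T1) gives:

**(B)** Suppose the types in X fit and support κ. If one of them contains the word w, then it has K̂ᵢψ at w iff some type in X has ψ at w.

Let X₀ be the set of all types. Let X_{d+1} consist of the types that fit, for every agent i, some i-chart supported by X_d.

**Lemma 5.** *The formula φ is satisfiable over 𝓔 iff some type in Xₙ has φ at ε. In that case φ has a model over 𝓔ₙ with 2^{O(n²)} states.*

*Proof.* By induction on d, the types occurring in a model belong to every X_d.

Conversely, start with a state of the given type and assign it level n. Consider a state s of level d > 0 and an agent i, other than the agent for which s was created. Choose an i-chart that the type of s fits and that X_{d−1} supports. For each demand, create a state of level d−1 whose type is a witness in X_{d−1}. These states and s form a ∼ᵢ-class. At the end, make all remaining classes singletons. The construction has depth n and branching 2^{O(n)}.

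At a state of level d, labels agree with truth for all formulas of epistemic depth at most d. This follows by induction on the formula. For K̂ᵢψ we have d ≥ 1, so the ∼ᵢ-class is one of those constructed, and its members have level at least d−1. The induction hypothesis applies to ψ there, and (B) finishes the step. ∎

### 4.3 Upper bounds

**Theorem 6.** *Satisfiability of POL⁻ over 𝓔 is in NEXPTIME. It is in PSPACE if there is no fork. For one agent, it is in NP if 𝓔 is finite or sparse.*

*Proof.* For NEXPTIME, guess and check the model of Lemma 5.

For NP, keep a state satisfying φ and one witness for each demand of the chart of its class. Truth is preserved by (B). All trees and demands lie within the polynomial-size set W ∩ Σ^{≤n}, so this model has polynomial size.

Now suppose there is no fork. Types have polynomial size by Lemma 4(b), but charts are still exponential. We guess each chart piece by piece along the tree Σ^{≤n}, using the following alternating algorithm for membership in X_d.

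> **Check(τ,d).** If d = 0, accept. Otherwise choose an agent i universally. Guess u ∈ Σ^{≤n} such that the tree of τ lies in Bag(u). Run Visit(ε, ∅, {(τ,u)}).
>
> **Visit(v,κ,L).** Here κ is a partial i-chart, and L lists types together with addresses that extend v.
>
> 1. Guess κ(w) for all words w with anchor v.
> 2. For each demand (w,ψ) at these words, guess a type σ having ψ at w. Guess an address u ∈ Σ^{≤n} extending v such that the tree of σ lies in Bag(u). Add (σ,u) to L.
> 3. Reject if some σ with (σ,v) ∈ L does not fit κ.
> 4. Branch universally into Check(σ,d−1) for each σ guessed in step 2 and, if |v| < n, into Visit(va,κ,Lₐ) for each letter a. The list Lₐ keeps the pairs whose address extends va. Accept if there are no branches.

By (A), κ is defined on all of Bag(v) in step 3, so the test is meaningful.

Consider an accepting computation tree of Check(τ,d), and fix i. Leaving aside the recursive calls to Check, each v is visited exactly once. Each value κ(w) is therefore guessed exactly once, and the guesses form a single chart. Every pair (σ,u) is carried to u and tested there. So τ and all guessed witnesses fit this chart. The witnesses lie in X_{d−1} by induction, and hence τ ∈ X_d.

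Conversely, given a supported chart that τ fits, make the guesses according to it. Lemma 4(b) supplies an address u for each witness. The witness contains the word w of its demand, so (A) guarantees that u extends the anchor of w, as step 2 requires.

A visit adds at most |Z||Φ| types, and a computation branch makes at most n(n+1) visits. The algorithm thus runs in alternating polynomial time, which is PSPACE [4]. Lemma 5 completes the proof. ∎

## 5 Lower bounds for POL⁻

If every state is given the same tree, formulas without observation modalities have their usual epistemic meaning. Over every nonempty class, satisfiability is therefore NP-hard, PSPACE-hard with two agents, and EXPTIME-hard with two agents and common knowledge [11].

### 5.1 Coding inside an arbitrary class

A class may force its trees to contain branches that a reduction does not want. We choose code words that these branches cannot complete.

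A *code* is a triple of words (x,y₀,y₁). For a bit string b = b₁…bₗ, put y_b = y_{b₁}…y_{bₗ} and e(b) = xy_b. The *trace* of T is {b : e(b) ∈ T}.

**Lemma 7.**

*(a) If 𝓔 is infinite, there is a code using only the bit 0 under which every set Pre(0ˡ) is the trace of a member of 𝓔.*

*(b) If q₀ is rich, there is a code under which every set Pre(b) is the trace of a member.*

*(c) If there is a fork, there are two codes under which every pair (Pre(b), Pre(b′)) is the pair of traces of a member.*

*(d) If there is a recurrent transition, there is a code under which every tree over {0,1} is the trace of a member.*

*Proof.* Call a tree J a *skeleton* if it has a labelling ρ with ρ(ε) = q₀ such that each w ∈ J has a transition (ρ(w),f) with f(a) = ρ(wa) whenever wa ∈ J. Every 𝓔(q) has a member of height less than h, obtained by cutting out repeated states. Attaching such members at the missing children of J gives T ∈ 𝓔 with

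J ⊆ T ⊆ JΣ^{≤h}.

For (b), take a path labelled x from q₀ to a state with noncommuting cycle labels v and v′. Put u₀ = vv′ and u₁ = v′v. For (d), let x lead to the source of the recurrent transition, and let u₀ and u₁ label cycles that begin with its two edges. In either case neither of u₀, u₁ is a prefix of the other. Set

yⱼ = uⱼu₀ʰ.

Let U be the desired trace and J = Pre(e(U)). In (b), J is a single path, hence a skeleton. In (d), it is a skeleton because the recurrent transition can be used at every e(b). Complete J to T as above. The trace of T contains U.

If the trace were larger, some b ∈ U and some bit j would satisfy bj ∉ U and e(bj) ∈ T. Since |u₀ʰ| ≥ h, we would have e(b)uⱼ ∈ J. So e(b)uⱼ would be a prefix of e(c) for some c ∈ U. As u₀ and u₁ are incomparable, bj and c cannot differ at any position. By length, c is not a proper prefix of bj. Hence bj is a prefix of c, contradicting bj ∉ U.

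For (a), use the same argument with a single nonempty cycle u₀. For (c), apply the construction of (b) below each of the two rich children of the fork. The words x and x′ follow a common path to the fork and diverge there. The union of the two resulting paths is a skeleton. No extension of x is a prefix of an extension of x′, or conversely, so the argument applies to each trace separately. ∎

**Proposition 8.** *The kind of 𝓔 depends only on 𝓔 and is computable in polynomial time.*

*Proof.* The class is infinite iff the graph has a cycle. The other conditions are checked using richness and strongly connected components.

Finiteness and sparseness are properties of 𝓔 by definition. By Lemmas 4(a) and 7(d), there is a recurrent transition iff the sizes of the members of 𝓔ₙ are not polynomially bounded.

Finally, let g(n) be the largest common size of two sets Y,Y′ ⊆ Σ^{≤n} such that every pair in Y × Y′ lies within some member of 𝓔. With a fork, g grows exponentially by Lemma 7(c). Without one, the two anchors of every such pair are comparable, by (A). Take the longest anchor v of a word in Y ∪ Y′, say of a word in Y. Then Y′ ⊆ Bag(v), so g is polynomially bounded. ∎

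### 5.2 The reductions

We use a single agent and omit its index. Given a code, write β for the expression y₀+y₁. For atoms p = (p₁,…,pₘ), define

Path(p) = ⟨xβᵐ⟩⊤ ∧ ⋀ⱼ ((pⱼ → [xβ^{j−1}y₀]⊥) ∧ (¬pⱼ → [xβ^{j−1}y₁]⊥)),

Splitⱼ = K[xβ^{j−1}] (K̂⟨y₀⟩⊤ ∧ K̂⟨y₁⟩⊤).

Path(p) says that the trace of the state, up to length m, consists exactly of the prefixes of its value of p. Suppose this holds throughout a ∼-class, and let P be the set of values of p in that class. Then Splitⱼ says that every string of length j−1 in Pre(P) has both its children in Pre(P).

**Theorem 9.** *Satisfiability of one-agent POL⁻ over 𝓔 is PSPACE-hard if q₀ is rich, and NEXPTIME-hard if there is a fork.*

*Proof.* A quantified Boolean formula Q₁p₁…Qₘpₘ ξ is true iff ξ has a nonempty set P of satisfying assignments such that Pre(P) splits at every node preceding a universal variable. Consider

K(Path(p) ∧ ξ) ∧ ⋀_{Qⱼ = ∀} Splitⱼ.

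Any model yields such a set P. Conversely, given P, take one state for each b ∈ P, with valuation b and trace Pre(b), and relate all states. Lemma 7(b) supplies the trees. This proves PSPACE-hardness.

For the second claim, we reduce from tiling the 2ˡ × 2ˡ square with a prescribed tile t₀ at the origin, where l is in unary [7]. Positions are strings of m = 2l bits. As in [3], a state describes one position in each of two copies of the tiling.

Use the two codes of Lemma 7(c), marking the second by primes. Use tuples of atoms p and p′ for the positions, and atoms t and t′ for each tile. There are polynomial-size Boolean formulas Eq, Right and Up saying that p′ equals p, is its right neighbour, or is its upper neighbour. LastCol and LastRow refer to p. Take the conjunction of:

1. K(Path(p) ∧ Path′(p′)) ∧ ⋀_{j≤m} Splitⱼ.
2. K[xβᵐ] ⋁ₜ Kt ∧ K[x′β′ᵐ] ⋁ₜ Kt′.
3. K[xβᵐ] (K̂Eq ∧ (LastCol ∨ K̂Right) ∧ (LastRow ∨ K̂Up)).
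4. Kχ, where the Boolean formula χ says: exactly one unprimed and one primed tile hold; p = 0 implies t₀; Eq implies that the two tiles are equal; Right and Up imply that they match horizontally and vertically, respectively.

Suppose this formula holds. By (1), every position b occurs as a value of p, and the states of the class that survive e(b) are exactly those with p = b. Likewise, e′(b) selects those with p′ = b. By (2) and (4), the unprimed tile is a function f of p, and the primed tile is a function f′ of p′. The Eq-witnesses of (3) give f′ = f at every position. The other witnesses show that f is a tiling.

Conversely, given a tiling, take one state for each pair of positions, with the corresponding valuation and the tree from Lemma 7(c). Relate all states. This model satisfies (1)–(4). ∎

The first two columns of Table 1 are now proved.

## 6 Complexity results for extensions of POL⁻

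Both remaining reductions start from the following *row problem*. An instance consists of an alphabet Γ, relations H, G₀, G₁ ⊆ Γ², sets Γ_in, Γ_out ⊆ Γ, a letter γ₀, and m ≥ 1 in unary. A *row* is a word of length 2ᵐ that begins in Γ_in, ends in Γ_out, and has all consecutive pairs in H. We ask for rows R_v, for v ∈ {0,1}\*, such that

R_ε(0) = γ₀ and (R_v(k), R_{vj}(k)) ∈ Gⱼ for all v, j and k.

This is the usual encoding of halting alternating machines that use exponential space. A letter holds a window of three cells, two moves, and a flag for the initial configuration. The relation H makes windows overlap and propagates the moves and the flag, while Gⱼ applies move j. Universal configurations use both their moves, existential ones use a chosen move twice, accepting ones repeat, and rejecting ones are forbidden. The problem is thus 2EXPTIME-hard [4]. Deterministic machines show that it is EXPSPACE-hard when G₀ = G₁, in which case it just asks for an infinite sequence of rows.

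### 6.1 Common knowledge

**Theorem 10.** *With at least two agents, satisfiability over 𝓔 of POL⁻ with common knowledge is EXPTIME-complete if there is no fork, NEXPTIME-complete if 𝓔 is forking, and 2EXPTIME-complete if 𝓔 is bushy.*

*Proof. Upper bounds.* For each subformula Ĉψ, add the formulas K̂ᵢĈψ to Φ. Require of types:

- **(T4)** Ĉψ ∈ λ(w) iff λ(w) contains ψ or some K̂ᵢĈψ.

Two types of a set X are *linked* if, for some i, they fit a common i-chart supported by X. Call X *closed* if each τ ∈ X satisfies:

- **(C1)** For every i, τ fits an i-chart supported by X.
- **(C2)** If τ has Ĉψ at w, then a chain of linked types of X, all containing w, leads from τ to a type with ψ at w.

We claim that φ is satisfiable iff some type in a closed set has φ at ε. The types of a model form a closed set, which gives one direction.

For the other, take as states all tuples (τ,(κᵢ)ᵢ), where τ ∈ X and each κᵢ is an i-chart that τ fits and X supports. Two states are ∼ᵢ-related when their i-charts are equal. By (C1), the class of a chart contains a state for every type of X that fits it. So (B) applies and handles K̂ᵢ.

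Suppose Ĉψ is true after w, and take a witnessing path. By induction and (T4), its last state has the label Ĉψ at w. By (B) and (T4), this label propagates back along the path.

Conversely, suppose a state has the label Ĉψ at w, and take the chain of (C2). Linked types belong to two related states. Moreover, two states of the same type are connected through a third state of that type: take the chart of agent 1 from the first, and all other charts from the second. This uses the second agent. The chain thus yields a path of states that survive w, proving the claim.

Conditions (C1) and (C2) are monotone in X. Repeatedly deleting violating types therefore computes the greatest closed set. There are doubly exponentially many types and charts, which gives 2EXPTIME.

If 𝓔 is not bushy, there are only exponentially many types, by Lemma 4(a). Guess X and at most one chart for each triple (τ,τ′,i), and verify closure using these charts. This gives NEXPTIME.

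If there is no fork, we can test whether τ and τ′ fit a common supported chart by running Visit with both in its initial list. Calls to Check are replaced by lookups in X. Each test takes deterministic exponential time, and so does the whole deletion procedure.

*Lower bounds.* Only the bushy case remains. Use the code of Lemma 7(d). Name the letters of Γ by distinct nonempty bit strings of equal length. Let γ also denote the formula ⟨y_c⟩⊤, where c is the name of γ, and let a set of letters denote their disjunction. Let Row be the conjunction of:

- ⟨x⟩⊤ and, for each j < m, [xβʲ] (⟨y₀⟩⊤ ∧ ⟨y₁⟩⊤);
- [xβᵐ] "exactly one γ holds";
- ⟨xy₀ᵐ⟩Γ_in ∧ ⟨xy₁ᵐ⟩Γ_out;
- for each j < m, [xβ^{m−j−1}] ⋁_{(γ,δ)∈H} (⟨y₀y₁ʲ⟩γ ∧ ⟨y₁y₀ʲ⟩δ).

Consecutive binary addresses have the forms b01ʲ and b10ʲ. So Row says that the trace of the state stores a row.

With two atoms o and d, put turn₁ = o, turn₂ = ¬o, dir₀ = ¬d, dir₁ = d, and childᵢⱼ = ¬turnᵢ ∧ dirⱼ. Let Next be the conjunction, over i ∈ {1,2} and j ∈ {0,1}, of

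turnᵢ → ( K̂ᵢchildᵢⱼ ∧ [xβᵐ] ⋀_γ (γ → Kᵢ(childᵢⱼ → ⋁_{(γ,δ)∈Gⱼ} δ)) ).

The reduction outputs ⟨xy₀ᵐ⟩γ₀ ∧ C(Row ∧ Next).

In a model of this formula, every reachable state stores a row and sees states storing a G₀-successor and a G₁-successor of it. This gives a solution.

Conversely, given a solution, take the states v ∈ {0,1}\*, with trees storing R_v, as supplied by Lemma 7(d). Let o hold when |v| is even, and d when v ends in 1. If turnᵢ holds at v, make {v,v0,v1} a ∼ᵢ-class. Make all remaining classes singletons. The formula holds at the state ε. ∎

### 6.2 The Kleene star

Formulas may now contain the star, while expectations remain finite members of 𝓔. We define types as in Section 4.2, but over 𝓔, without truncation. Since trees are finite, (T3) still determines the diamonds correctly.

**Theorem 11.** *Satisfiability of one-agent POL over 𝓔 is NP-complete if 𝓔 is finite, EXPSPACE-complete if 𝓔 is sparse, and 2EXPTIME-complete otherwise.*

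*Proof. Upper bounds.* If 𝓔 is finite, then so is W, and the NP argument of Theorem 6 applies.

In general, a *label* consists of a state q ∈ Q and a subset of Φ satisfying (T1). A *step* from a label is a partial map g from Σ to labels whose Q-components form a transition from q, and whose Φ-components satisfy (T2) and (T3) together with the parent. A type equipped with a run is exactly a finite tree of steps whose root has state q₀.

Suppose we assign a set F(w) of labels to each w ∈ Σ\*. A step g from a label in F(w) is *available at w* if g(a) ∈ F(wa) whenever g(a) is defined. Call F a *quasimodel* if:

- **(F1)** All labels in F(ε) have state q₀, and one contains φ.
- **(F2)** A label in F(w) contains K̂ψ ∈ Φ iff some label in F(w) contains ψ.
- **(F3)** Each label in F(wa) equals g(a) for some step g available at w.
- **(F4)** An available step can be selected for every w and every label in F(w), so that no infinite path follows selected steps.

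We claim that φ is satisfiable iff a quasimodel exists. Given a model, restrict it to the class of a state satisfying φ, fix a run on each tree, and collect the labels at each w. Conditions (F1)–(F3) are immediate. For (F4), select the step from an occurrence of the label whose subtree has least height. This least height strictly decreases along selected steps.

Conversely, take a label in F(w). By (F3), a chain of available steps leads to it from the root. Continue this label, and all side children of the chain, by selected steps. The resulting tree is finite by König's lemma, so it is a type. Take all these types as mutually related states. The labels occurring at w are exactly F(w), so (F2) shows that labels agree with truth. This proves the claim.

Quasimodels are found by a Büchi automaton running on the tree Σ\*, using the breakpoint method [16]. Its states are pairs (F,O) of sets of labels with O ⊆ F. It starts with a set F satisfying (F1). A transition guesses the children's sets and the selected steps, and checks (F2) and (F3). It moves O along the selected steps, first replacing O by F if O is empty. Acceptance requires O = ∅ infinitely often on every branch. By König's lemma, this is equivalent to (F4).

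There are exponentially many labels, so the automaton has doubly exponential size. Emptiness of Büchi tree automata takes polynomial time [19], which gives 2EXPTIME.

Now let 𝓔 be sparse. By (F1) and (F3), F(w) is empty outside W. Run a fixed trim deterministic automaton for W alongside the Büchi automaton, allowing only the state (∅,∅) outside W. From each state of the automaton for W, at most one letter stays in the same strongly connected component. Otherwise there would be two cycles with different first letters, and W would grow exponentially.

To test whether a product state has an accepting run, repeatedly guess a transition and test recursively the children that leave the component. Follow the child that stays, if there is one. Accept if there is none, or on closing a guessed cycle through a state with O = ∅. States take exponential space, and transitions can be checked within that space. The recursion depth is bounded by the number of components, a constant. Applying Savitch's theorem at each level gives EXPSPACE.

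*Lower bounds.* Suppose first that q₀ is rich, and use the code of Lemma 7(b). Take atoms c₁,…,cₘ and one atom for each γ ∈ Γ. Define

end = [β]⊥, and @p = K̂(end ∧ p) for each atom p.

Within a ∼-class, the truth of @p depends only on the word observed. We read the formulas @cⱼ as the bits of a counter, and write first and last for its values 0 and 2ᵐ−1. Put

match = ⋀ⱼ (cⱼ ↔ @cⱼ),

prev = match ∧ ¬end ∧ [ββ\*] (match → end),

went₁ = ⟨β\*y₁⟩⊤, went₀ = ¬went₁.

The reduction outputs ⟨x⟩(first ∧ @γ₀) ∧ K[xβ\*]θ, where θ is the conjunction of:

1. ([y₀]⊥ ∨ [y₁]⊥) ∧ (end → match).
2. K̂end ∧ K̂⟨y₀⟩⊤ ∧ (last → K̂⟨y₁⟩⊤).
3. (ηⱼ → [β]@cⱼ) ∧ (¬ηⱼ → [β]¬@cⱼ) for each j, where ηⱼ is the exclusive or of @cⱼ and ⋀_{l<j} @cₗ.
4. Exactly one @γ holds, with γ ∈ Γ_in if first holds and γ ∈ Γ_out if last holds.
5. (¬last ∧ @γ) → [β] ⋁_{(γ,δ)∈H} @δ, for each γ.
6. (prev ∧ @γ ∧ wentⱼ) → [β\*] (end → ⋁_{(γ,δ)∈Gⱼ} @δ), for each γ and j.

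Let N = 2ᵐ. For v = j₁…jₗ and k < N, put

b(v,k) = 0^{N−1}j₁ … 0^{N−1}jₗ 0ᵏ.

Suppose the formula holds. By (3), the counter at any string b in the trace of a state of the class is |b| mod N. By (2), every b(v,k) lies in such a trace. Let R_v(k) be the letter γ for which @γ holds there. By (4) and (5), each R_v is a row.

By (2), some state satisfies end at b(vj,k). By (1), its trace is exactly Pre(b(vj,k)), and its own atoms c₁,…,cₘ encode k. This trace passes through b(v,k), exactly N steps before it ends, and the remaining string is 0^{N−1−k}j0ᵏ. So the state satisfies prev and wentⱼ at b(v,k). Now (6) gives (R_v(k), R_{vj}(k)) ∈ Gⱼ, and we have a solution.

Conversely, given a solution, take one state for each b(v,k), with trace Pre(b(v,k)) and a valuation encoding k and R_v(k). Relate all states. Exactly one state ends at each of these strings, so the formulas @p have their intended values. In each state, prev holds only N steps before the end. Conditions (1)–(6) follow. This proves 2EXPTIME-hardness.

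If 𝓔 is merely infinite, use Lemma 7(a), replace y₁ by the expression ∅, and delete the last conjunct of (2). The same argument encodes an infinite sequence of rows, and proves EXPSPACE-hardness. ∎

Theorems 6 and 9–11, Proposition 8 and the opening remark of Section 5 together prove Theorem 3.

## 7 Related work

The closest work is [3], which treats POL⁻ over the class of all finite expectations. Its NEXPTIME-completeness theorem is an instance of the bushy row, as is the one-agent completeness that it suggests as a perspective. The use of two copies of a tiling in Theorem 9 comes from [3] and from [1]. The reduction in [3] generates positions with two agents, and uses states that expect exponentially many words. Here the positions are generated along the observations, and the construction works inside any class with a fork.

Model checking for POL is PSPACE-complete [2]. Ghosh, Ghosh and Schwarzentruber [10] report 2EXPTIME-completeness for satisfiability with the star and unrestricted regular expectations. They do not consider prescribed classes of expectations, and our proofs do not use their results. For dynamic epistemic logic, common knowledge is known to raise satisfiability to 2EXPTIME [5]. Theorem 10 identifies the classes for which POL⁻ makes the same jump.

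Several of our tools are classical. Strategy trees for quantified Boolean formulas go back to Ladner [14], and type elimination to Pratt [17]. Quasimodels are standard for products of modal logics [8], where NEXPTIME lower bounds were proved by Marx [15]. Counters that compare successive configurations along a path appear in [12, 18]. Classifying satisfiability over a whole family of model classes is in the spirit of Hemaspaandra and Schnoor [13], who restrict the accessibility relation.

## 8 Perspectives

Our classification concerns finite expectations. For regular classes of infinite trees, the growth of W is no longer the right test. The class whose only member is Σ\* has exponential growth, although observations then reveal nothing. A classification of such classes would have to measure how many observations the expectations can tell apart.

Some natural classes are not regular. An example is a robot that makes one wrong move and then performs the rest of its stored route, since different branches must then have equal suffixes. We have also kept the class fixed, and have treated the star only for one agent. The cases where the automaton is part of the input, or where the star is combined with several agents, are not settled here.
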